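\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cR}{c_{\mathrm{RFF}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf On the Optimality of Sign Random Fourier Features\\ Among All One-Bit Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The one-bit Lloyd--Max quantizer of a random Fourier feature (RFF) keeps its sign. This is the best way to round a cosine to one bit, but nothing forces a one-bit feature to start from a cosine. It could be any random binary function of the data. We ask how sharply such a function can separate near pairs from far pairs in high-dimensional Euclidean space. Equivalently, we ask for the optimal locality sensitive hash with two buckets.\\

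\noindent We show that sign RFF is always within $4\%$ of the optimum. Whatever collision probabilities a one-bit feature attains at distances $1$ and $c$, sign RFF attains them at distances $1$ and $1.04c$. When the collision probabilities are below an absolute constant $p_0>1/2$, sign RFF is \emph{exactly} optimal. When they approach $1$, the gap is exponentially small. The proofs rest on two sharp dimension-free inequalities for noise stability. One of them also shows that no binary code, of any length, can amplify the ratio of two Euclidean distances. Exact optimality for all collision probabilities remains open.
\end{abstract}

\section{Introduction}

Large datasets are often stored as short binary codes, and learning or search is carried out on the codes. Many randomized encoders have been proposed, and they are usually compared with one another. This paper compares one of them, the sign of a random Fourier feature, with all possible encoders at once.

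\subsection{Gaussian Kernel and Sign Random Fourier Features}

Let $K_\gamma(u,v)=e^{-\gamma^2\|u-v\|^2/2}$ for $u,v\in\mathbb R^d$. The RFF of \citet{RR07} is $\sqrt2\cos(\gamma w^Tu+\tau)$, with $w\sim N(0,I_d)$ and $\tau$ uniform on $[0,2\pi]$. \citet{LL21} designed Lloyd--Max (LM) quantizers for it and found that one or two bits are often enough. Up to a scale factor, their one-bit feature is
\[
\textbf{sign RFF:}\qquad h(u)=\sign\cos(\gamma w^Tu+\tau).
\]
The same map is the universal embedding of \citet{BRM17}, and it is used for retrieval in \citet{LL22}. The Fourier series of the square wave gives its kernel \citep{BRM17,SJ20}:
\begin{equation}\label{eq:S}
\mathbb E[h(u)h(v)]=S\Big(\frac{\gamma^2\|u-v\|^2}{2}\Big),\qquad S(x)=\frac{8}{\pi^2}\sum_{k\text{ odd}}\frac{e^{-k^2x}}{k^2}.
\end{equation}
Sums over odd $k$ always run over $k=1,3,5,\dots$. The function $S$ decreases from $1$ to $0$, and we write $\sigma=S^{-1}$.

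\subsection{One-Bit Features and Locality Sensitive Hashing}

A \emph{one-bit feature} is any jointly measurable random function $h:\mathbb R^d\to\{-1,1\}$. Its kernel is $C_h(u,v)=\mathbb E[h(u)h(v)]$, and its collision probability is $(1+C_h)/2$. The Hamming distance between codes made of independent copies of $h$ is binomial, so its law is determined by $C_h$. Following \citet{IM98}, we measure a feature by how quickly this kernel drops.

\begin{definition}\label{def:sens}
Let $0<\kappa_2<\kappa_1<1$. A one-bit feature is $(c,\kappa_1,\kappa_2)$-sensitive if $C_h(u,v)\ge\kappa_1$ whenever $\|u-v\|\le1$, and $C_h(u,v)\le\kappa_2$ whenever $\|u-v\|\ge c$. Let $c_*(\kappa_1,\kappa_2)$ be the infimum of all $c$ for which such a feature exists in every dimension.
\end{definition}

Tuning $\gamma$ in \eqref{eq:S} gives
\[
c_*(\kappa_1,\kappa_2)\le \cR(\kappa_1,\kappa_2):=\sqrt{\sigma(\kappa_2)/\sigma(\kappa_1)}.
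\]
A competing feature may use any number of projections, a lattice or a random network, at any computational cost. The question is whether this freedom helps.

\subsection{Lower Bounds for Hashing and Extremal Stripes}

With unboundedly many buckets, the optimal exponent for Euclidean hashing is known \citep{AI06,OWZ14}. With two buckets, \citet{Chr18} proved that bit sampling is optimal on the Hamming cube. For two buckets in Euclidean space we know of two general constraints. The log-convexity argument of \citet{OWZ14} gives $c_*^2\ge\log\kappa_2/\log\kappa_1$. The triangle inequality gives $1-\kappa_2\le c(1-\kappa_1)$ for \emph{integer} $c$. The latter is the subadditivity used by \citet{KO12}, and it underlies the approximate monotonicity of heat content in \citet{EO15}.

The level sets of sign RFF are parallel stripes, which are extremal in several other problems. \citet{Hei17} showed that they nearly minimize Gaussian surface area among sets with prescribed antiperiodicity and symmetry. They minimize perimeter plus a nonlocal repulsion for certain power laws \citep{DR24}, and for the Coulomb and Yukawa kernels \citep{Reg26,Cal26}. In our language, those energies send the near distance to zero and average over the far distance. The closest work is \citet{GS26}, where stripes are shown to extremize one particular functional of the noise stability curve, $\sum_{m\ge1}N''(m)$ in the notation below. None of these results compares noise stability at two prescribed positive distances.

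\subsection{Summary of Contributions}

Our main result, Theorem~\ref{thm:main}, determines $c_*$ up to a factor $1.04$ for all $\kappa_1,\kappa_2$. It gives $c_*=\cR$ whenever $\kappa_1$ is below an absolute constant, and an exponentially small gap as $\kappa_2\to1$. Two consequences follow. Binary codes cannot amplify any distance ratio, integer or not (Corollary~\ref{cor:ham}). Also, the bias of one-bit LM-RFF observed by \citet{LL21} is essentially unavoidable for one-bit features whose kernel has a Gaussian tail (Corollary~\ref{cor:tail}).

\section{The Noise Stability of One-Bit Features}\label{sec:ns}

We first introduce some notation. Let $\mathbb T=\mathbb R^d/\Lambda\mathbb Z^d$ be a torus of any dimension and side length. We write $\av{\cdot}$ for the mean over $\mathbb T$. For functions on $\mathbb T$, $\|\cdot\|$ is the corresponding $L^2$ norm. The \emph{noise stability} of a measurable $h:\mathbb T\to[-1,1]$ is
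\[
N_h(t)=\av{h\,e^{t\Delta}h}=\mathbb E\big[h(X)h(X+\sqrt{2t}Z)\big],
\]
where $X$ is uniform on $\mathbb T$ and $Z\sim N(0,I_d)$. The square wave $\sign\cos y$ on the circle has $N_h=S$. Rescaling the torus rescales $t$. Hence an inequality between $N_h(t)$ and $tN_h'(t)$ that holds on all tori for one $t$ holds for every $t$.

\begin{lemma}\label{lem:red}
Let $\Theta$ be positive and continuous on $(\kappa_2,\kappa_1)$. Suppose that for each $n$ in this interval there is a number $\mu_n$ such that
\[
-tN_h'(t)\le\Theta(n)+\mu_n\big(N_h(t)-n\big)
\]
for all tori, all $h:\mathbb T\to[-1,1]$ and all $t>0$. Then
$\displaystyle 2\log c_*(\kappa_1,\kappa_2)\ge\int_{\kappa_2}^{\kappa_1}\frac{dn}{\Theta(n)}$.
\end{lemma}

\begin{remark}
The proof only uses the feature on a large cube. After scaling, a cube embeds in a small spherical cap with distortion close to $1$. Our bounds therefore also apply to unit-norm data, the setting of \citet{LL21}, in the limit where the near distance tends to zero.
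\end{remark}

\section{Theoretical Analysis}

We give three inequalities of the form required by Lemma~\ref{lem:red} and then combine them. Each holds for every torus, every measurable $h:\mathbb T\to[-1,1]$ and every $t>0$. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{High Collision Probabilities}

\begin{theorem}[Monotonicity]\label{thm:high}
We have $-tN_h'(t)\le\frac12(1-N_h(t))$. Equivalently, $(1-N_h(t))/\sqrt t$ is non-increasing in $t$.
\end{theorem}

The constant $1/2$ is sharp, since $1-S(t)\sim4\pi^{-3/2}\sqrt t$ as $t\to0$. For two phases and the Gaussian kernel, the theorem makes the approximate monotonicity of \citet{EO15} exact. The proof uses a monotone quantity for the heat flow, written in the Gaussian quantile variable of \citet{BL96}.

\subsection{Low Collision Probabilities}

\begin{theorem}[Explicit bound]\label{thm:mid}
Let $\beta=0.184$. For every $x\ge3/2$,
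\[
-tN_h'(t)\le(x-1)N_h(t)+\beta e^{3/2-x}.
\]
\end{theorem}

Here $\beta e^{3/2}<0.825$, and the square wave shows that this constant cannot be lowered below $8/\pi^2>0.810$. For large $x$ the gap can be closed completely.

\begin{theorem}[Exact bound]\label{thm:low}
There is an absolute constant $x_0$ such that for every $x\ge x_0$, with $\mu=-1-xS''(x)/S'(x)$,
\[
-tN_h'(t)\le-xS'(x)+\mu\big(N_h(t)-S(x)\big).
\]
Equality holds only if $h(y)=\sign\cos(\omega^Ty+\tau)$ almost everywhere, with $t\|\omega\|^2=x$.
\end{theorem}

Both proofs filter $h$ to an approximate Laplace eigenfunction $F$ and use polar coordinates for $(F,|\nabla F|)$. The squared radius is the quantity that appears in classical gradient estimates \citep{Mod85}. In place of a maximum principle we integrate a divergence identity. This is a calibration argument, as in \citet{Cal26}. An exact bound must also be tight at every odd harmonic of the square wave, a requirement that arises in \citet{GS26} too. We meet it with a dimension-free stability estimate (Proposition~\ref{prop:stab}).

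\subsection{Optimality of Sign RFF}

\begin{theorem}[Main result]\label{thm:main}
Let $0<\kappa_2<\kappa_1<1$ and $\kappa_0=S(x_0)$.
\begin{enumerate}
\item[(a)] Always, $c_*\le\cR\le1.04\,c_*$.
\item[(b)] If $\kappa_1\le\kappa_0$, then $c_*=\cR$.
\item[(c)] Always, $\displaystyle c_*\ge\frac{1-\kappa_2}{1-\kappa_1}\ge\big(1-2e^{-\pi^2/(4\sigma(\kappa_2))}\big)\cR$.
\end{enumerate}
\end{theorem}

The exponent in (c) is asymptotic to $-4/(\pi(1-\kappa_2)^2)$ as $\kappa_2\to1$. Since $\sigma(0.6)<0.32$, the gap is below $0.1\%$ once the far collision probability is at least $0.8$.

\begin{corollary}[No amplification]\label{cor:ham}
Let $c\ge1$ and $\rho_1,\rho_2>0$. Suppose that in every dimension there is a random binary code, of any length and with arbitrarily dependent bits, with the following property. Its expected normalized Hamming distance is at most $\rho_1$ when $\|u-v\|\le1$, and at least $\rho_2$ when $\|u-v\|\ge c$. Then $\rho_2\le c\rho_1$.
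\end{corollary}

\begin{corollary}[Unavoidable bias]\label{cor:tail}
Fix $A,\gamma,r,\kappa>0$ and put $x=\gamma^2r^2/2$. Suppose that in every dimension there is a one-bit feature with $C_h\le AK_\gamma$ everywhere and $C_h(u,v)\ge\kappa$ for $\|u-v\|\le r$. Then $\kappa\le S(x/1.04^2)$. If $x>x_0$, then $\kappa\le S(x)$, which sign RFF attains with $A=1$.
\end{corollary}

\section{Numerical Comparisons}

Table~\ref{tab} evaluates the bounds at three pairs of collision probabilities $p_i=(1+\kappa_i)/2$. Our lower bound is $\sqrt{\tilde\sigma(\kappa_2)/\tilde\sigma(\kappa_1)}$, with $\tilde\sigma$ given in \eqref{eq:sigt}. It uses only the explicit Theorems~\ref{thm:high} and~\ref{thm:mid}.

\begin{table}[h]
\centering
\begin{tabular}{cccc}\toprule
$(p_1,p_2)$ & Log-convexity bound & Our lower bound & Sign RFF\\\midrule
$(0.9,\,0.8)$ & 1.513 & 2.000 & 2.000\\
$(0.8,\,0.6)$ & 1.775 & 2.059 & 2.124\\
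$(0.6,\,0.55)$ & 1.196 & 1.220 & 1.223\\\bottomrule
\end{tabular}
\caption{Lower bounds on $c_*$ and the value of $\cR$, to three decimal places.}\label{tab}
\end{table}

\section{Conclusion}

For data-independent one-bit features in high dimension, a single projection followed by a square wave is essentially the best design. No other feature improves its distance ratio by more than a factor $1.04$, and none improves it at all when collision probabilities are close enough to $1/2$. We conjecture that $c_*=\cR$ for all $\kappa_1,\kappa_2$, which would follow from Theorem~\ref{thm:low} for all $x>0$. We have not proved this, and we have not computed $x_0$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Lemma~\ref{lem:red}}

\begin{proof}
Suppose $(c,\kappa_1,\kappa_2)$-sensitive features exist in every dimension. Restrict one to $[0,\Lambda)^d$, view it as a random function on $\mathbb T$, and let $N=\mathbb E N_h$. Fix a small $\epsilon>0$ and put $t_1=(1-\epsilon)^2/(2d)$ and $t_2=(1+\epsilon)^2c^2/(2d)$.

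As $d\to\infty$, $\|Z\|/\sqrt d\to1$ in probability. For fixed $d$, the chance that $X+\sqrt{2t_i}Z$ leaves the cube vanishes as $\Lambda\to\infty$. So for large $d$, and then large $\Lambda$, we have $N(t_1)\ge\kappa_1-\epsilon$ and $N(t_2)\le\kappa_2+\epsilon$.

The function $N$ is the Laplace transform of a probability measure, so it is smooth and non-increasing. Average the hypothesis over $h$ and then choose $n=N(t)$. This gives $-tN'(t)\le\Theta(N(t))$ whenever $\kappa_2<N(t)<\kappa_1$. Hence $\log(t_2/t_1)\ge\int_{\kappa_2+\epsilon}^{\kappa_1-\epsilon}dn/\Theta(n)$. Let $\epsilon\to0$.
\end{proof}

\subsection{Theorem~\ref{thm:high}}

\begin{proof}
By scaling, take $t=1$. Replacing $h$ by $(1-\epsilon)e^{\epsilon\Delta}h$ and letting $\epsilon\to0$, we may assume that $h$ is smooth and $|h|<1$. Let $f_s=e^{s\Delta/2}h$. The claim is
\begin{equation}\label{eq:goal1}
2\av{|\nabla f_1|^2}\le\av{1-f_1^2}.
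\end{equation}
Write $f_s=2\Phi(w)-1$, where $\Phi$ is the standard normal cdf. For $0<s\le1$ put
\[
r=\frac{s}{2-s},\quad n=1+r,\quad W=e^{-nw^2/2},\quad q=\sqrt s\,|\nabla w|,\quad \ell=s\Delta w,\quad m=s\,\frac{\nabla^2w(\nabla w,\nabla w)}{|\nabla w|^2},
\]
with $m=0$ where $\nabla w=0$. Then $s\,dr/ds=rn$ and $s\,\partial_sw=(\ell-wq^2)/2$. Define
\[
\mathcal M(s)=\av{\sqrt r\,Wq^2-J(r,w)},\qquad J(r,w)=\int_0^{\sqrt r}\frac{e^{-(1+a^2)w^2/2}}{1+a^2}\,da .
\]
The function $J$ is a multiple of Owen's $T$ function. It satisfies
\[
J_w=-e^{-w^2/2}\int_0^{\sqrt r\,w}e^{-a^2/2}da,\qquad J_{ww}+wJ_w=-\sqrt r\,W .
\]
The first formula and $J(1,0)=\pi/4$ give $J(1,w)=\pi\Phi(w)(1-\Phi(w))$. Thus $\mathcal M(1)=\frac\pi4\av{2|\nabla f_1|^2-1+f_1^2}$. Also $\mathcal M(0+)=0$. It remains to show $\mathcal M'\le0$.

Integration by parts gives
\begin{align*}
s\frac{d}{ds}\av{J}&=\frac{\sqrt r}{2}\av{W(1+q^2)},\\
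s\frac d{ds}\av{Wq^2}&=\av{W\Big[q^2-\frac{rn}2w^2q^2+\frac12(nwq^2-2\ell)(\ell-wq^2)\Big]}.
\end{align*}
Therefore $s\mathcal M'=\sqrt r\av{WQ_0}$, where
\[
Q_0=-\frac12+\frac{n+1}2q^2-\ell^2+\Big(1+\frac n2\Big)wq^2\ell-\frac{rn}{2}w^2q^2-\frac n2w^2q^4 .
\]
We add two terms. First let $Y(q)=-rq-(1-r)q^2/2$. The field $sWwY(q)\nabla w$ is $C^1$, and its divergence is $WQ_1$ with
\[
Q_1=(1-nw^2)q^2Y+wY\ell+wqY'm .
\]
So $\av{WQ_1}=0$. Second, since $s^2|\nabla^2w|^2\ge m^2$, the divergence of $\frac{s^2}{n}W(\Delta w\,\nabla w-\nabla^2w\,\nabla w)$ is at most $WQ_2$ with
\[
Q_2=\frac{\ell^2-m^2}{n}+wq^2(m-\ell).
\]
So $\av{WQ_2}\ge0$.

Put $p=wq(1-q)$. In $Q_0+Q_1+Q_2$, the terms linear in $\ell$ and $m$ sum to $-rp(\ell+m)$, and the terms containing $w^2$ sum to $-rnp^2/2$. Collecting the rest,
\[
Q_0+Q_1+Q_2=-\frac rn\Big[\Big(\ell+\frac{np}2\Big)^2+\Big(m+\frac{np}2\Big)^2\Big]-\frac{1-r}{n}m^2-\frac{(1-q)^2}{2}\big[(1+q)^2-rq^2\big].
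\]
This is nonpositive because $0<r\le1$. Hence $\mathcal M'\le0$, which proves \eqref{eq:goal1}.
\end{proof}

\subsection{Theorem~\ref{thm:mid}}

Let $F$ be a smooth real function on $\mathbb T$ for which $0$ is a regular value. By Sard's theorem, this can always be arranged by adding an arbitrarily small constant. Put
\[
\eta=\Delta F+F,\qquad g=|\nabla F|,\qquad \nu=\nabla F/g,\qquad (F,g)=R(\cos\theta,\sin\theta),\qquad z=\cos\theta .
\]
Here $R>0$, $\theta\in[0,\pi]$, and $\nu=0$ where $g=0$. Bochner's formula and $|\nabla g|\le|\nabla^2F|$ give
\begin{equation}\label{eq:boch}
\Delta g\ge\nu\cdot\nabla\Delta F=\nu\cdot\nabla\eta-g\qquad\text{on }\{g>0\}.
\end{equation}

A \emph{profile} is a smooth function on $[0,1]$, extended to $[-1,0)$ as an even or an odd function. An odd profile may jump at $0$. The \emph{mean} of an even profile $U$ is the average of $U(\cos\theta)$ over $\theta$. For $z\in[0,1]$ define
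\[
\mathcal AU(z)=\frac1{\sin\theta}\int_0^\theta U(\cos\psi)\,d\psi=\frac1{\sqrt{1+z}}\int_0^1\frac{U(1-(1-z)v)}{\sqrt{v(2-(1-z)v)}}\,dv .
\]
The second form shows that $\mathcal A$ is bounded on every $C^j[0,1]$.

To an even profile $U$ of mean zero we attach four functions of $\theta$:
\[
y=-\int_0^\theta U(\cos\psi)\,d\psi,\quad \zeta=y'\sin\theta-y\cos\theta,\quad A=\frac1{\sin\theta}\int_0^\theta\zeta(\psi)\cos\psi\,d\psi,\quad B=\frac{y+A\cos\theta}{\sin\theta}.
\]
Under $\theta\mapsto\pi-\theta$, the functions $\zeta,A$ are even and $y,B$ are odd. Both $A$ and $B$ are $C^1$ on $(0,\pi)$. For $z\in[0,1]$,
\begin{equation}\label{eq:aB}
a(z):=\frac{A}{\sin\theta}=\frac1{1-z^2}\int_z^1v\big(v\,\mathcal AU(v)-U(v)\big)dv,\qquad B=za(z)-\mathcal AU(z).
\end{equation}
So $a$ is an even profile with $a(1)=0$, and $B$ is an odd profile with $B=-U(1)$ at $z=1$.

\begin{lemma}\label{lem:cal}
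If $y''+y\ge0$ on $(0,\pi/2)$, then $\mathcal K(U):=-\av{R\,U(z)+A\,\nu\cdot\nabla\eta+B\eta}\ge0$.
\end{lemma}

\begin{proof}
We have $\zeta(0)=0$ and $\zeta'=(y''+y)\sin\theta\ge0$ on $(0,\pi/2)$. There $A$ is an average of earlier values of $\zeta$. So $0\le A\le\zeta$, and by symmetry this holds on $[0,\pi]$. Differentiation gives
\[
A'=(\zeta-A)\cot\theta,\qquad B'=(\zeta-A)\frac{1+\cos^2\theta}{\sin^2\theta}.
\]
Regard $A,B$ as functions of $(F,g)$, using $\theta_F=-\sin\theta/R$ and $\theta_g=\cos\theta/R$. These formulas yield
\[
A_g\ge0,\qquad g(A_F+B_g)=2FA_g,\qquad B_Fg^2-A_gF^2-Ag-BF=-Ry'=R\,U(z).
\]
The field $V=A\nabla g+B\nabla F=a(z)\nabla(g^2)/(2R)+B\nabla F$ is $C^1$. On $\{g>0\}$,
\begin{align*}
\dv V&=A\Delta g+A_g|\nabla g|^2+(A_F+B_g)\nabla F\cdot\nabla g+B_Fg^2+B\Delta F\\
&=A(\Delta g+g)+A_g|\nabla g+F\nu|^2+B\eta+R\,U(z).
\end{align*}
By \eqref{eq:boch}, this is at least $A\,\nu\cdot\nabla\eta+B\eta+R\,U(z)$. On $\{g=0\}$ we have $\dv V=B\Delta F=B\eta+R\,U(z)$. Now use $\av{\dv V}=0$.
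\end{proof}

The main example is $U_0(z)=\frac\pi2|z|-1$. On $[0,\pi/2]$ it has
\[
y=\theta-\frac\pi2\sin\theta,\qquad y''+y=\theta,\qquad\zeta=\sin\theta-\theta\cos\theta .
\]
Thus $\mathcal K(U_0)\ge0$. Denote its coefficients by $A_0,B_0$. Since $\av{R^2}=2\av{F^2}-\av{F\eta}$,
\begin{equation}\label{eq:id}
\frac12+\av{F^2}-\frac\pi2\av{|F|}=\frac12\av{(R-1)^2}+\mathcal K(U_0)+\av{\mathcal E},\qquad \mathcal E=A_0\,\nu\cdot\nabla\eta+\Big(B_0+\frac F2\Big)\eta .
\end{equation}

\begin{lemma}\label{lem:num}
$|A_0-0.1\sin\theta|\le0.043$ and $|B_0+0.6\cos\theta|\le0.047$.
\end{lemma}

\begin{proof}
By symmetry take $\theta\le\pi/2$, and let $s=\sin\theta$. The ratio $s^{-2}d\zeta/ds=2\theta/\sin2\theta$ increases from $1$. Since $A_0=s^{-1}\int_0^s\zeta\,ds$, the ratio $A_0/s^3$ increases from $1/12$ to $3/4-\pi^2/16<0.134$. The first bound follows, because $s^3/12-s/10\ge-0.043$ on $[0,1]$.

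Next, $B_0=H(z)-\pi/2+zA_0/s$, where
\[
H(z)=\frac{\theta}{\sin\theta}=\int_0^{\pi/2}\frac{d\psi}{1+z\cos\psi}.
\]
We have $H(0)=\pi/2$, $H'(0)=-1$, $H(1)=1$, $H'(1)=-1/3$, and $H'''<0<H''''$. Hermite interpolation at the nodes $0,0,1,1$ and at $0,1,1$ gives
\[
-z+\Big(\frac{16}3-\frac{3\pi}2\Big)z^2+\Big(\pi-\frac{10}3\Big)z^3\le H(z)-\frac\pi2\le-\Big(\pi-\frac73\Big)z+\Big(\frac\pi2-\frac43\Big)z^2 .
\]
Together with $(1-z^2)/12\le A_0/s\le0.134(1-z^2)$, this gives
\[
-0.3167z+0.6209z^2-0.2751z^3\le B_0+0.6z\le-0.0742z+0.2375z^2-0.134z^3 .
\]
On $[0,1]$ the left cubic is at least $-0.047$ and the right cubic is at most $0.03$.
\end{proof}

\begin{proof}(of Theorem~\ref{thm:mid})
The function $\nabla F\cdot\nabla\eta-F\eta+\eta^2$ has mean zero. Subtracting $0.1$ times it from $\mathcal E$ leaves
\[
(A_0-0.1\sin\theta)\,\nu\cdot\nabla\eta+(B_0+0.6\cos\theta)\eta+(R-1)\xi-0.1\eta^2,
\]
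where $\xi=0.6\,\eta\cos\theta-0.1\sin\theta\,\nu\cdot\nabla\eta$. Also
\[
\tfrac12(R-1)^2+(R-1)\xi\ge-\tfrac12\xi^2\ge-0.18\eta^2-0.005|\nabla\eta|^2 .
\]
So \eqref{eq:id} and Lemma~\ref{lem:num} give
\[
\frac12+\av{F^2+0.54\eta^2+0.09|\nabla\eta|^2-\frac\pi2|F|}\ge\av{0.26\eta^2-0.047|\eta|+0.085|\nabla\eta|^2-0.043|\nabla\eta|}\ge-0.008 .
\]
By continuity, this holds for all smooth $F$.

Let $\varphi(\lambda)=[1+(0.54+0.09\lambda)(\lambda-1)^2]^{-1}$. Apply the inequality to the Fourier truncations of $F=\frac\pi4\varphi(-\Delta)h$, and use $hF\le|F|$. This gives
\begin{equation}\label{eq:phi}
\av{h\,\varphi(-\Delta)h}\le\frac{16}{\pi^2}\cdot0.508<\beta e^{3/2}.
\end{equation}
For $v\ge-1$, the Taylor polynomial of degree five gives
\begin{equation}\label{eq:tay}
e^v-(1+v)\Big(1+0.28v^2+\frac2{75}v^3\Big)\ge v^2\Big(0.22-0.14v+0.015v^2+\frac{v^3}{120}\Big)\ge0 .
\end{equation}
The last step is clear for $v\le0$. For $v\ge0$ it follows from $v^3\ge4v^2-4v$ and a discriminant.

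With $v=\frac32(\lambda-1)$, \eqref{eq:tay} says $(1+v)e^{-v}\le\varphi(\lambda)$. This inequality is trivial for $v<-1$. The function $(1+v)e^{-v}$ decreases as $v$ moves away from $0$. So for $x\ge3/2$ and $\lambda\ge0$,
\[
(x\lambda-x+1)e^{x-x\lambda}\le\varphi(\lambda).
\]
By \eqref{eq:phi}, $-xN_h'(x)-(x-1)N_h(x)\le\beta e^{3/2-x}$. Scaling gives all $t$.
\end{proof}

\subsection{Theorem~\ref{thm:low}}

We keep the notation of the previous subsection. For odd $k$, let $\Pi_k$ be the spectral projection of $-\Delta$ on $I_k=[(k-1)^2,(k+1)^2)$. The $H^{\pm1}$ norms have spectral weights $(1+\lambda)^{\pm1}$. From now on assume $\Pi_1F=F$. Then $\Pi_1\eta=\eta$, $\|\nabla\eta\|\le2\|\eta\|$ and $\|\Delta\eta\|\le4\|\eta\|$. Put
\[
\delta^2=\av{(R-1)^2+\eta^2}.
\]
Constants in $O(\cdot)$ never depend on the dimension, the torus, $h$ or $F$. They are bounded by a fixed polynomial in $k$ and in finitely many derivatives of the profiles involved.

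To evaluate a profile at $F$, we extend it past $1$ by its Taylor polynomial of degree four, times a fixed smooth cutoff that equals $1$ near $1$ and vanishes past $2$. Since $F=Rz$ has the sign of $z$, we have $\chi(F)=\chi(z)+O(|R-1|)$ whenever $\chi$ is Lipschitz on each half-line.

An odd profile has an expansion $\chi(\cos\theta)=\sum_{k\text{ odd}}\hat\chi_k\cos k\theta$. The operator $\mathcal L\xi=(1-z^2)\xi''-z\xi'$ acts as $d^2/d\theta^2$.

\begin{lemma}\label{lem:leak}
(i) If $\xi$ is an odd profile with $\xi(0)=0$, then $\|\Delta[\xi(F)]-(\mathcal L\xi)(z)\|_{H^{-1}}=O(\delta)$.

(ii) If $\chi$ is an odd profile with $\hat\chi_k=0$, then $\|\Pi_k\chi(z)\|=O(\delta)$.

(iii) Let $\chi$ be an odd profile, and let $A,B$ come from an even profile of mean zero. Each of $\av{\chi(z)\eta}$ and $\av{A\,\nu\cdot\nabla\eta+B\eta}$ equals $c\av{F\eta}+O(\delta\|\eta\|)$, with $c=O(1)$ depending only on the profile.
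\end{lemma}

\begin{proof}
(i) Multiplying \eqref{eq:boch} by $(g-2)_+$ and integrating gives
\[
\av{1_{g>2}|\nabla g|^2}\le\av{(g-2)_+(g+|\nabla\eta|)}=O(\delta^2).
\]
Let $\rho(g)$ be a smooth cutoff, equal to $1$ for $g\le2$ and to $0$ for $g\ge3$. As $\xi\in C^{1,1}(\mathbb R)$,
\[
\Delta[\xi(F)]=\dv\big((1-\rho)\xi'(F)\nabla F\big)+\rho'\xi'(F)\nabla g\cdot\nabla F+\rho\big[(\mathcal L\xi)(F)+\xi''(F)(R^2-1)+\xi'(F)\eta\big].
\]
The field inside the divergence and the second term have $L^2$ norm $O(\delta)$. The last term is $(\mathcal L\xi)(z)+O(|R-1|+|\eta|)$, because $R$ is bounded where $\rho\,\xi''(F)\neq0$.

(ii) For $\lambda\in I_k$ let $\xi_\lambda(\cos\theta)=\sum_{l\ne k}\hat\chi_l\cos(l\theta)/(\lambda-l^2)$. This series is $O(1)$ uniformly, vanishes at $z=0$, and solves $(\mathcal L+\lambda)\xi_\lambda=\chi$. Integrating in $\theta$ gives $\xi_\lambda'=-\mathcal A(\chi-\lambda\xi_\lambda)$ on $[0,1]$. By induction, $\xi_\lambda$ is a profile and each of its $C^j$ norms is $O(1)$. The same holds for $\partial_\lambda\xi_\lambda$, which solves the equation with right side $-\xi_\lambda$.

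Put $\epsilon_\lambda=\chi(z)-(\Delta+\lambda)[\xi_\lambda(F)]$. By (i), $\Pi_k\epsilon_\lambda$ and $\Pi_k\partial_\lambda\epsilon_\lambda$ have $L^2$ norm $O(\delta)$. On the eigenspace of $-\Delta$ with eigenvalue $\lambda$, the components of $\chi(z)$ and $\epsilon_\lambda$ agree. Hence
\[
\Pi_k\chi(z)=\Pi_k\epsilon_{(k-1)^2}+\int_{I_k}1_{(\lambda,\infty)}(-\Delta)\,\Pi_k\partial_\lambda\epsilon_\lambda\,d\lambda ,
\]
and this has norm $O(\delta)$.

(iii) By (ii), $\|\Pi_1\chi(z)-\hat\chi_1F\|=O(\delta)$. This handles $\av{\chi(z)\eta}$ and $\av{B\eta}$. Next take $a$ from \eqref{eq:aB} and let $\chi$ be its odd primitive. Then $A\nu=a(z)\nabla F/R=\nabla[\chi(F)]+O(|R-1|)$. Therefore
\[
\av{A\,\nu\cdot\nabla\eta}=-\hat\chi_1\av{F\Delta\eta}+O(\delta\|\eta\|)=\hat\chi_1\av{F\eta-\eta^2}+O(\delta\|\eta\|).\qedhere
\]
\end{proof}

For $h:\mathbb T\to[-1,1]$ define the deficit
\[
\mathcal D=\frac12+\av{F^2}+M\av{\eta^2}-\frac\pi2\av{hF}.
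\]
We will identify constants by testing on the one-dimensional family
\begin{equation}\label{eq:test}
h=\sign\cos\omega y,\qquad F=\alpha\cos\omega y,\qquad(\alpha,\omega)\to(1,1).
\end{equation}
On this family $\mathcal D$ and $\delta^2$ are of second order. To first order, $\av{F\eta}=1-\omega$ and $\av{R-1}=(\alpha-1)+(\omega-1)/2$.

\begin{lemma}\label{lem:coer}
For a sufficiently large absolute constant $M$,
\[
\mathcal D\ge\tfrac14\delta^2+\mathcal K(U_0)+\av{|F|-hF},\qquad \|h-\sign F\|_{H^{-1}}=O(\sqrt{\mathcal D}).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:leak}(iii), $\av{\mathcal E}=c\av{F\eta}+O(\delta\|\eta\|)$ for an absolute constant $c$. On \eqref{eq:test} with $\alpha=1$, the left side of \eqref{eq:id} vanishes. Since $\mathcal K(U_0)\ge0$, we get $c(1-\omega)\le O((1-\omega)^2)$ on both sides of $\omega=1$. So $c=0$. The first claim now follows from \eqref{eq:id} and Young's inequality.

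For the second claim, let $\psi$ be a smooth test function and let $v=\min(|\psi|,1/2)$. Since $|h-\sign F|\,|F|=|F|-hF$,
\[
|h-\sign F|\,|\psi|\le(|F|-hF)+4\psi^2+2v1_{|F|<v}.
\]
Where $|F|<1/2$ we have $1\le4g^2+12(R-1)^2$. So it remains to bound $\av{vg^21_{|F|<v}}$. Let $\bar F=\max(-v,\min(F,v))$ and test $\Delta F=\eta-F$ against $v\bar F$:
\[
\av{vg^21_{|F|<v}}\le\av{2v|\nabla v|g+v^2(|F|+|\eta|)}=O(\|\psi\|_{H^1}^2+\delta^2).
\]
The last step uses $g,|F|\le1+|R-1|$ and $v\le1/2$. Thus $|\av{(h-\sign F)\psi}|=O(\mathcal D+\|\psi\|_{H^1}^2)$ for all $\psi$. Optimize over multiples of $\psi$.
\end{proof}

Fix this $M$. Call a quantity \emph{affine} if it equals
\[
c_0+c_1\av{R-1}+c_2\av{F\eta}+O(\mathcal D),
\]
with coefficients $c_i=O(1)$ that do not depend on the torus, $h$ or $F$. By Lemma~\ref{lem:leak}(iii), $\av{\chi(z)\eta}$ is affine for every odd profile $\chi$.

\begin{lemma}\label{lem:aff}
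For every even profile $U$, the quantities $\av{R\,U(z)}$ and $\av{(R-1)U(z)}$ are affine. So are $\av{U(F)}$ and $\av{U(F)(R^2-1)}$, for any even extension that is bounded in $C^2[0,\infty)$.
\end{lemma}

\begin{proof}
For the first two quantities, constants are trivial, so assume that $U$ has mean zero. Its function $y$ satisfies $|y''+y|\le C\theta$ on $(0,\pi/2)$, with $C=O(1)$. Apply Lemma~\ref{lem:cal} to $CU_0\pm U$. By linearity, $|\mathcal K(U)|\le C\mathcal K(U_0)=O(\mathcal D)$. With Lemma~\ref{lem:leak}(iii), this shows that $\av{R\,U(z)}$ is affine.

Suppose that on each half-line $p$ is bounded and Lipschitz, and $V$ has bounded second derivative. Then
\begin{equation}\label{eq:exp}
\begin{aligned}
p(F)(R^2-1)&=2(R-1)p(z)+O((R-1)^2),\\
V(F)&=R\,V(z)+(R-1)\big(zV'(z)-V(z)\big)+O((R-1)^2).
\end{aligned}
\end{equation}
Since $\mathcal AU(0)=0$, the formula $p=-\mathcal AU/z$ on $[0,1]$ defines an even profile. It satisfies $(1-2z^2)p+z(1-z^2)p'=U$. Let $\chi$ be the odd primitive of its extension, and let $V=z\chi-(1-z^2)p$. Then $2p-zV'+V=U$ on $[-1,1]$. So \eqref{eq:exp} gives
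\begin{align*}
0=\av{\dv(\chi(F)\nabla F)}&=\av{p(F)(R^2-1)-V(F)+\chi(F)\eta}\\
&=\av{(R-1)U(z)}-\av{R\,V(z)}+\av{\chi(z)\eta}+O(\delta^2).
\end{align*}
Hence $\av{(R-1)U(z)}$ is affine. The remaining two claims follow from \eqref{eq:exp}.
\end{proof}

\begin{proposition}\label{prop:stab}
Suppose $|r(\lambda)|,|r'(\lambda)|,|r''(\lambda)|\le e^{-\lambda}$ on $[0,\infty)$, and $\sum_{k\text{ odd}}r'(k^2)=0$. Then, for an absolute constant $C$,
\[
\Big|\av{h\,r(-\Delta)h}-\frac8{\pi^2}\sum_{k\text{ odd}}\frac{r(k^2)}{k^2}\Big|\le C\mathcal D .
\]
\end{proposition}

\begin{proof}
Fix an odd $k$ and write $D=-\Delta-k^2$ and $h_k=\Pi_kh$. Regard the Chebyshev polynomial $T_k$ as an odd profile. Put $\psi=T_k(F)$ and $\psi^\perp=\psi-\Pi_k\psi$. Lemma~\ref{lem:leak}(i) gives $\|D\psi\|_{H^{-1}}=O(\delta)$. Outside $I_k$ we have $1+\lambda=O(|\lambda-k^2|)$, so $\|\psi^\perp\|_{H^1}=O(\delta)$.

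Let $a_k$ be the $k$-th coefficient of the profile $\sign$. As in the proof of Lemma~\ref{lem:leak}(ii), solve $(\mathcal L+k^2)\xi=\sign-a_kT_k$ with $\hat\xi_k=0$. Lemmas~\ref{lem:leak} and~\ref{lem:coer} give
\begin{equation}\label{eq:dec}
\|h-a_k\psi+D[\xi(F)]\|_{H^{-1}}=O(\sqrt{\mathcal D}),\qquad\|\Pi_k\xi(F)\|=O(\delta).
\end{equation}
Applying $\Pi_k$ yields $\|h_k-a_k\Pi_k\psi\|=O(\sqrt{\mathcal D})$. Consequently,
\[
\|Dh_k\|^2=O(\mathcal D),\qquad\av{h_kDh_k}=a_k^2\av{\psi D\psi}+O(\mathcal D).
\]
Pairing \eqref{eq:dec} with $\psi^\perp$ gives $\av{h\psi^\perp}=-\av{\xi(F)D\psi}+O(\mathcal D)$. Since $\psi=O(|F|)$, we also have $\av{(h-\sign F)\psi}=O(\mathcal D)$. Therefore
\begin{align*}
\|h_k\|^2&=2a_k\av{h\,\Pi_k\psi}-a_k^2\|\Pi_k\psi\|^2+O(\mathcal D)\\
&=2a_k\av{\psi\sign F}+2a_k\av{\xi(F)D\psi}-a_k^2\av{\psi^2}+O(\mathcal D).
\end{align*}
For the extended profile, $(\mathcal L+k^2)T_k$ is a compactly supported $C^2$ function that vanishes on $[-1,1]$. Hence, pointwise,
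\[
-D\psi=T_k''(F)(R^2-1)+T_k'(F)\eta+O((R-1)^2).
\]
By Lemmas~\ref{lem:aff} and~\ref{lem:leak}(iii), both $\|h_k\|^2$ and $\av{h_kDh_k}$ are affine. All constants so far are polynomial in $k$.

Taylor's theorem on each $I_k$ gives
\[
\av{h\,r(-\Delta)h}=\sum_{k\text{ odd}}\Big[r(k^2)\|h_k\|^2+r'(k^2)\av{h_kDh_k}+O\big(e^{-(k-1)^2}\|Dh_k\|^2\big)\Big].
\]
The decay of $r$ absorbs the polynomial factors. So $\av{h\,r(-\Delta)h}$ is affine, with an absolute constant in the error. On the family \eqref{eq:test} it equals $\frac8{\pi^2}\sum r(k^2\omega^2)/k^2$. This does not depend on $\alpha$, and by hypothesis it is stationary at $\omega=1$. Thus $c_1=c_2=0$ and $c_0=\frac8{\pi^2}\sum r(k^2)/k^2$.
\end{proof}

\begin{proof}(of Theorem~\ref{thm:low})
By scaling, take $t=x$. Put $m(\lambda)=(x\lambda-\mu)e^{x-x\lambda}$. We must show
\begin{equation}\label{eq:goal2}
\av{h\,m(-\Delta)h}\le\frac8{\pi^2}\sum_{k\text{ odd}}\frac{m(k^2)}{k^2}.
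\end{equation}
The definition of $\mu$ says exactly that $\sum_{k\text{ odd}}m'(k^2)=0$. It also gives $\mu=x-1+\epsilon$ with $0\le\epsilon=O(xe^{-8x})$. With $v=x(\lambda-1)$, \eqref{eq:tay} gives
\[
m(\lambda)-\epsilon(v-1)=(1+v)e^{-v}-\epsilon(e^{-v}-1+v)\le(1+v)e^{-v}\le\frac1{1+v^2/4}.
\]
Let $\rho$ be a smooth function that increases from $0$ on $[0,2]$ to $1$ on $[3,\infty)$. Define
\[
r(\lambda)=(1-\rho(\lambda))\,\epsilon(v-1)+\rho(\lambda)m(\lambda),\qquad\varphi(\lambda)=\frac{1_{\lambda<4}}{1+M(\lambda-1)^2}.
\]
If $x^2\ge4M$, then $m\le\varphi+r$ on $[0,\infty)$. At every odd square, $m=\varphi+r$ and $m'=r'$. Moreover, $r,r',r''$ are bounded in absolute value by $\epsilon_xe^{-\lambda}$, where $\epsilon_x\to0$ as $x\to\infty$.

Take $F=\frac\pi4\varphi(-\Delta)h$, for which $\mathcal D=\frac12-\frac{\pi^2}{16}\av{h\,\varphi(-\Delta)h}$. If $0$ is not a regular value, add constants tending to zero. This keeps $\Pi_1F=F$, and both $\mathcal D\ge0$ and Proposition~\ref{prop:stab} pass to the limit. We obtain
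\[
\av{h\,m(-\Delta)h}\le\av{h\,\varphi(-\Delta)h}+\av{h\,r(-\Delta)h}\le\frac8{\pi^2}\sum_{k\text{ odd}}\frac{m(k^2)}{k^2}-\Big(\frac{16}{\pi^2}-C\epsilon_x\Big)\mathcal D .
\]
Choose $x_0\ge2\sqrt M$ so that $C\epsilon_x\le1$ for $x\ge x_0$. This proves \eqref{eq:goal2}.

Equality forces $\mathcal D=0$. By Lemma~\ref{lem:coer} and the same limit, $\eta=0$, $R=1$ and $hF=|F|$. Then $\nabla R^2=0$ gives $\nabla^2F\,\nu=-F\nu$, and $\Delta R^2=0$ gives $|\nabla^2F|^2=F^2$. Thus $\nabla^2F=-F\nu\nu^T$ on the nonempty open set $\{g>0\}$, and $\nu$ is locally constant there. By analyticity, $F(y)=\cos(\omega^Ty+\tau)$ with $\|\omega\|=1$, and $h=\sign F$ almost everywhere.
\end{proof}

\subsection{Theorem~\ref{thm:main}, Corollary~\ref{cor:ham} \& Corollary~\ref{cor:tail}}

\begin{proof}(of Theorem~\ref{thm:main})
(b) By Theorem~\ref{thm:low} with $x=\sigma(n)$, Lemma~\ref{lem:red} applies with $\Theta(n)=-\sigma(n)/\sigma'(n)$. It gives $c_*^2\ge\sigma(\kappa_2)/\sigma(\kappa_1)$.

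(c) Theorem~\ref{thm:high} and Lemma~\ref{lem:red} with $\Theta(n)=(1-n)/2$ give the first inequality. By Poisson summation,
\[
-S'(x)=2\pi^{-3/2}x^{-1/2}\sum_{j\in\mathbb Z}(-1)^je^{-\pi^2j^2/(4x)} .
\]
The sum lies between $1-2e^{-\pi^2/(4x)}$ and $1$. Integrating,
\begin{equation}\label{eq:Ssmall}
1-2e^{-\pi^2/(4x)}\le\frac{1-S(x)}{4\pi^{-3/2}\sqrt x}\le1 .
\end{equation}
This gives the second inequality.

(a) Apply Lemma~\ref{lem:red} with three choices of inequality. For $n\ge\frac12-\beta$ use Theorem~\ref{thm:high}. For $\beta\le n\le\frac12-\beta$ use Theorem~\ref{thm:mid} with $x=\frac32$. For $n\le\beta$ use it with $x=\frac32+\log(\beta/n)$. The resulting $\Theta$ is continuous and equals $(1-n)/2$, $n/2+\beta$ and $n(\frac32+\log(\beta/n))$ on these ranges. We have $\Theta=-\tilde\sigma/\tilde\sigma'$ for
\begin{equation}\label{eq:sigt}
\tilde\sigma(n)=\frac{\pi^3}{16}\times
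\begin{cases}
(1-n)^2,& n\ge\frac12-\beta,\\[2pt]
(\frac12+\beta)^4(n+2\beta)^{-2},&\beta\le n\le\frac12-\beta,\\[2pt]
(\frac12+\beta)^4(3\beta)^{-2}\big(1+\frac23\log\frac\beta n\big),& n\le\beta .
\end{cases}
\end{equation}
Thus $c_*^2\ge\tilde\sigma(\kappa_2)/\tilde\sigma(\kappa_1)$.

The square wave obeys the same inequalities. So $-\sigma/\sigma'\le\Theta$, which means that $\sigma/\tilde\sigma$ is non-increasing. By \eqref{eq:Ssmall}, this ratio tends to $1$ as $n\to1$. As $n\to0$ we have $\sigma(n)\sim\log(1/n)$. Hence
\[
\frac{\cR^2}{c_*^2}\le\lim_{n\to0}\frac{\sigma(n)}{\tilde\sigma(n)}=\frac{216\,\beta^2}{\pi^3(\frac12+\beta)^4}<1.078<1.04^2.\qedhere
\]
\end{proof}

\begin{proof}(of Corollary~\ref{cor:ham})
We may assume $\rho_1<\rho_2\le1$. With probability $1/4$ let $h$ be a uniformly chosen bit of the code, written as $\pm1$, and otherwise let $h\equiv1$. This feature is $(c,1-\rho_1/2,1-\rho_2/2)$-sensitive. Apply Theorem~\ref{thm:main}(c).
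\end{proof}

\begin{proof}(of Corollary~\ref{cor:tail})
Let $0<\kappa_1<\kappa$. After rescaling by $r$, the features are $(c,\kappa_1,Ae^{-c^2x})$-sensitive for all large $c$. Also $\sigma(Ae^{-c^2x})/c^2\to x$ as $c\to\infty$. Theorem~\ref{thm:main}(a) gives $\sigma(\kappa_1)\ge x/1.04^2$, which proves the first claim.

Now let $x>x_0$ and suppose $\kappa>S(x)$. Choose $\kappa_1$ strictly between $S(x)$ and $\min(\kappa,\kappa_0)$. Theorem~\ref{thm:main}(b) gives $\sigma(\kappa_1)\ge x$, a contradiction.
\end{proof}

\end{document}
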